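\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\indep{\perp\!\!\!\perp}
\def\zd{\,\mathrm{d}}
\def\calL{\mathcal{L}}
\def\Msp{\mathcal{M}_{\mathrm{sp}}}

\begin{document}
\title{A Short Proof of the Efficiency Bound for Proximal Mediation Analysis with Unmeasured Treatment-Induced Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Interventional mediation effects can be recovered from two proxies when a confounder affected by treatment goes unmeasured. Zhang, Shan and Li (2026) established this and obtained the efficient influence function. Existing proofs of proximal efficiency theorems differentiate an integral equation, split the score into components, and check the resulting function against a description of the tangent space. We give a proof that needs none of these steps. For two laws in the model, a telescoping sum yields one function that is unbiased for the parameter under both. Every small bounded tilt of the true law stays in the model, and letting the tilt tend to zero gives the theorem. The bridge function only has to be continuous along the tilt, and this continuity is proved rather than assumed.
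\end{abstract}

\section{Introduction}

A treatment often changes variables that go on to confound the mediator and the outcome. Interventional direct and indirect effects remain identifiable in this situation if the confounders are recorded \citep{vvr2014}, and their efficiency theory is then available \citep{diaz2021}. Proximal methods replace an unrecorded confounder by a pair of proxies \citep{miao2018,cui2024,dukes2023}. \citet{zsl2026} brought the two lines of work together. Their central result, Theorem~3 of their paper, gives the efficient influence function (EIF) of the interventional mean, on which both their multiply robust estimator and their debiased machine learning estimator are built.

The established proof of such a theorem is that of \citet{cui2024}, adapted to mediation by \citet{dukes2023}. One differentiates the parameter along a submodel and obtains a term for each nuisance function. The derivative of the bridge function is eliminated by differentiating its integral equation, and every term is rewritten as an inner product with the score. One then describes the tangent space and shows that the candidate belongs to it. Differentiable paths of bridge functions are also used by \citet{su2024}, and their existence is still an explicit assumption in \citet{bai2026}. The proof of \citet{zsl2026} is in a supplement that was not available to us, so our comparison is with this established argument.

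Here we prove their theorem by a more direct route, which is simpler in three respects. First, the term-by-term differentiation is replaced by an exact identity,
\[
\psi(P_t)-\psi(P)=E_t(N_t)-E(N_t),
\]
where $N_t$ is explicit and equals the uncentered EIF at $t=0$. There is no remainder to bound. Second, the tangent space calculation is replaced by the fact that a small perturbation of an invertible operator is invertible. Third, the same fact constructs the submodels and gives continuity of the bridge function, so its derivative never appears.

Several ingredients have precedents. Bounded tilts are a standard device \citep[Section~25.3]{vdv1998}, and so is the passage from an expansion of a functional to its pathwise derivative \citep{kennedy2024}. For the doubly robust functionals of \citet{rsr2021}, an identity like ours follows at once by taking one nuisance function from each law. That recipe fails for the present functional, and the new step is to use the mediator distribution twice, once from each law. The link between the range of a conditional expectation operator and a saturated tangent space is due to \citet{chensantos2018}; \citet{graham2026} use invertible matrices for the same purpose when the variables have finite support.

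Section~\ref{sec:id} sets out the model and the identification results. We reprove these by the usual arguments for completeness, and claim no novelty for them. Section~\ref{sec:est} presents the identity, the efficiency theorem, and the multiple robustness of the EIF. Section~\ref{sec:disc} closes with a discussion. Full proofs follow in the supplementary material, where Section~S2 contains the proof of the main theorem. No result of \citet{zsl2026} is used.

\section{Nonparametric identification}\label{sec:id}

\subsection{Preliminaries}

The data are $O=(X,Z,W,A,L,M,Y)$, comprising baseline covariates $X$, proxies $Z$ and $W$, a binary treatment $A$, measured treatment-induced confounders $L$, a mediator $M$ and an outcome $Y$. The treatment-induced confounder $U$ is hidden. Fix $a,a'\in\{0,1\}$, possibly equal. The target is $\psi^{a,a'}=E\{Y(a,G(a'))\}$, where $G(a')$ is drawn from the law of $M(a')$ given $X$, independently of all else given $X$. We write $f$ for densities with respect to fixed dominating measures. The assumptions are those of \citet{zsl2026}.

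\begin{assumption}[Consistency]\label{as:cons}
$M=M(A)$ and $Y=Y(A,M)$.
\end{assumption}
\begin{assumption}[Positivity]\label{as:pos}
Almost surely, $f(b\mid X)$, $f(u,l\mid A,X)$ and $f(m\mid A,U,L,X)$ are positive for all possible values $b,u,l,m$.
\end{assumption}
\begin{assumption}[Latent conditional ignorability]\label{as:ign}
For all $b$ and $m$, $Y(b,m)\indep A\mid X$, $M(b)\indep A\mid X$ and $Y(b,m)\indep M\mid A,U,L,X$.
\end{assumption}

To shorten the formulas, put
\[
B=(W,L,M,X),\qquad V=(Z,L,M,X),\qquad D=(U,L,M,X),\qquad \omega_b=\frac{\mathbb{I}(A=b)}{f(b\mid X)}.
\]
Let $E_a$ denote expectation given $A=a$. The spaces $\calL_2(B)$ and $\calL_2(V)$ and the norm $\|\cdot\|$ refer to the law given $A=a$. Define two averaging operators,
\[
Kg=\iint g(w,l,M,X)f(w,l\mid a,X)\zd w\zd l,\qquad
Jg=\int g(W,L,m,X)f(m\mid a',X)\zd m .
\]
They act on different arguments, so $KJ=JK$ by Fubini's theorem. We also apply $J$ to functions of $D$. Conditioning on $(A,X)$ gives
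\begin{equation}\label{eq:ipw}
E\{\omega_a\,u(W,L,X)\mid X\}=Ku,\qquad E\{\omega_{a'}\,v(M,X)\mid X\}=Jv .
\end{equation}

\subsection{Proximal identification}

\begin{assumption}[Proxies]\label{as:prox}
(i) $Z\indep Y\mid A,U,L,M,X$; (ii) $W\indep(M,Z)\mid A,U,L,X$.
\end{assumption}
\begin{assumption}[Completeness]\label{as:comp}
Conditionally on $A=a$ and each value of $(L,M,X)$, a square-integrable $g(U)$ vanishes almost surely whenever (i) its mean given $Z$ is zero, or (ii) its mean given $W$ is zero.
\end{assumption}

Assumptions~\ref{as:pos} and~\ref{as:prox}(ii) imply that $f(m\mid W,a,L,X)>0$, which we take as given throughout. For $T=W$ or $T=U$, conditioning on $(T,A,L,X)$ gives
\begin{equation}\label{eq:med}
E\left\{\omega_a\frac{f(M\mid a',X)}{f(M\mid T,a,L,X)}\,g(T,L,M,X)\right\}=E(\omega_aJg).
\end{equation}
An outcome bridge function $h\in\calL_2(B)$ and a mediation bridge function $q=q(V)$ are solutions of
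\begin{align}
E_a(Y-h\mid V)&=0,\label{eq:h}\\
E_a(q\mid B)&=1/f(M\mid W,a,L,X).\label{eq:q}
\end{align}
Put $r=\omega_a f(M\mid a',X)\,q$. Applying \eqref{eq:q}, \eqref{eq:med} and \eqref{eq:ipw} in turn, we obtain
\begin{equation}\label{eq:riesz}
E(rg)=E(KJg)\qquad\text{for every $g=g(B)$ such that $rg$ is integrable.}
\end{equation}
Weighting identities of this form appear in \citet{kallus2021} and \citet{zsl2026}.

We make explicit the integrability that the statements presuppose. The outcome satisfies $E_a(Y^2)<\infty$, and the expectations in each identification formula converge absolutely. In Theorem~\ref{th:q}, $q$ and $1/f(M\mid U,a,L,X)$ are square-integrable given $(A=a,L,M,X)$, so that Assumption~\ref{as:comp} applies to them.

\begin{theorem}\label{th:h}
Let Assumptions~\ref{as:cons}--\ref{as:prox} and~\ref{as:comp}(i) hold, and let $h$ solve \eqref{eq:h}. Then $E_a(Y\mid D)=E_a(h\mid D)$ and
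\[
\psi^{a,a'}=E(KJh)=E(\omega_{a'}Kh)=E(\omega_aJh).
\]
\end{theorem}

\begin{theorem}\label{th:q}
Let Assumptions~\ref{as:cons}--\ref{as:prox} and~\ref{as:comp}(ii) hold, and let $q$ solve \eqref{eq:q}. Then $E_a(q\mid D)=1/f(M\mid U,a,L,X)$ and $\psi^{a,a'}=E(rY)$.
\end{theorem}

\section{Estimation}\label{sec:est}

\subsection{Semiparametric theory}

From now on only the law of $O$ matters. The model $\Msp$ consists of the laws under which \eqref{eq:h} has a solution, and the parameter is $\psi(P)=E(KJh)$. Let $S:\calL_2(B)\to\calL_2(V)$ be the operator $Sg=E_a(g\mid V)$ at the true law $P\in\Msp$.

\begin{assumption}\label{as:reg}
At $P$, equation \eqref{eq:q} has a solution, the bridge functions $h$ and $q$ are unique, and $S$ is surjective.
\end{assumption}

These are the hypotheses of Theorem~3 of \citet{zsl2026}. Their functions $\eta_{a,a'}$, $\gamma_a$ and $\tau_{a,a'}$ are our $Jh$, $Kh$ and $KJh$, so their uncentered EIF reads
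\begin{equation}\label{eq:N}
N=r(Y-h)+\omega_a(Jh-KJh)+\omega_{a'}(Kh-KJh)+KJh .
\end{equation}
We take $N$ and $r$ to be square-integrable under $P$. The first condition says that the claimed bound is finite, and the second is discussed in Remark~\ref{rem:r}.

Now let $P_t$ be a second law in $\Msp$, with expectation $E_t$, outcome bridge function $h_t$ and averaging operators $K_t,J_t$. Keeping $r,\omega_a,\omega_{a'}$ and $J$ as they are under $P$, with fixed versions, define
\begin{equation}\label{eq:Nt}
N_t=r(Y-h_t)+\omega_a(Jh_t-K_tJh_t)+\omega_{a'}(K_th_t-K_tJ_th_t)+K_tJ_th_t .
\end{equation}
This reduces to $N$ when $P_t=P$. Note that the second term uses $J$, whereas the last two use $J_t$.

\begin{proposition}\label{pr:id}
Suppose that \eqref{eq:h} and \eqref{eq:q} hold at $P$, and that the integrals in \eqref{eq:Nt} and their expectations converge absolutely under $P$ and $P_t$. Then $E(N_t)=\psi(P)$ and $E_t(N_t)=\psi(P_t)$. Consequently,
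\begin{equation}\label{eq:secant}
\psi(P_t)-\psi(P)=E_t(N_t)-E(N_t).
\end{equation}
\end{proposition}

No mediation bridge function is needed at $P_t$. The next result supplies the laws $P_t$ to which we apply \eqref{eq:secant}. A \emph{bounded tilt} is a path $\mathrm{d}P_t=(1+ts_t)\zd P$, where $E(s_t)=0$, $|s_t|\le c$ for a constant $c$, and $s_t\to s$ in probability as $t\to0$. Its score is $s$. Every bounded mean-zero function is such a score, as the choice $s_t=s$ shows.

\begin{proposition}\label{pr:tilt}
Under Assumption~\ref{as:reg}, every bounded tilt lies in $\Msp$ for small $|t|$. Its outcome bridge function $h_t$ is unique, and $\|h_t-h\|\to0$.
\end{proposition}

We use the standard notion of efficiency \citep[Section~25.3]{vdv1998}. A gradient is a square-integrable mean-zero function $\varphi$ such that $\{\psi(P_t)-\psi(P)\}/t\to E(\varphi s)$ along every regular submodel with score $s$. The EIF is the gradient that lies in the tangent space, which is the closed linear span of the scores. Some restriction on submodels is needed even for the mean of an unbounded variable. As \emph{regular} submodels we admit
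\begin{itemize}
\item[(a)] all bounded tilts, with no further condition;
\item[(b)] every other path in $\Msp$ that is differentiable in quadratic mean at $P$, provided that the integrals in Proposition~\ref{pr:id} converge absolutely, $N_t\to N$ in $P$-probability, and $E(N_t^2)+E_t(N_t^2)$ stays bounded.
\end{itemize}
Class (b) covers unbounded scores. It asks for continuity and bounded second moments, where the established argument asks for differentiable nuisance functions and an interchange of derivative and integral. The answer does not depend on this convention. Class (a) already determines the gradient, so every larger class along which $\psi$ is pathwise differentiable gives the same EIF.

\begin{theorem}\label{th:eif}
Under Assumption~\ref{as:reg}, the tangent space of $\Msp$ at $P$ consists of all square-integrable mean-zero functions of $O$. The parameter $\psi$ is pathwise differentiable at $P$, and its efficient influence function is $N-\psi(P)$. The local efficiency bound is therefore $E[\{N-\psi(P)\}^2]$.
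\end{theorem}

\begin{remark}\label{rem:r}
The condition $E(r^2)<\infty$ clearly holds if $q\in\calL_2(V)$ and $f(M\mid a',X)/f(a\mid X)$ is bounded. In general it is no additional restriction: under Assumptions~\ref{as:pos} and~\ref{as:reg}, it is necessary for $\psi$ to be finite on $\Msp$. Section~S3 gives the short verification.
\end{remark}

\subsection{Multiply robust estimation}

The estimators of \citet{zsl2026} are sample averages of \eqref{eq:N} with fitted nuisance functions. Their robustness comes from the same cancellation as Proposition~\ref{pr:id}. Let $N^*$ be \eqref{eq:N} evaluated at arbitrary working versions of $h$, $q$, $f(A\mid X)$, $f(M\mid A,X)$ and $f(W,L\mid A,X)$, for which the integrals converge absolutely.

\begin{corollary}\label{co:mr}
For $P\in\Msp$, we have $E(N^*)=\psi(P)$ if any one of the following triples is correct:
\begin{align*}
&\mathcal{M}_1:\ h,\ f(W,L\mid A,X),\ f(M\mid A,X); &&\mathcal{M}_2:\ h,\ f(W,L\mid A,X),\ f(A\mid X);\\
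&\mathcal{M}_3:\ h,\ f(M\mid A,X),\ f(A\mid X); &&\mathcal{M}_4:\ q,\ f(M\mid A,X),\ f(A\mid X).
\end{align*}
\end{corollary}

Any two of these triples overlap. Dividing the five nuisance functions between two laws therefore cannot supply a correct triple for each. This is why \eqref{eq:Nt} contains both $J$ and $J_t$.

\section{Discussion}\label{sec:disc}

The proof separates the roles of the hypotheses. The mediation bridge function enters only through \eqref{eq:riesz}, which starts the telescoping sum. Surjectivity of $S$ and uniqueness of $h$ enter only through the invertibility of $S$, which keeps the tilts in the model. Uniqueness of $q$ is needed only for Remark~\ref{rem:r}.

Surjectivity is a strong condition for continuous proxies, and we have not weakened it. Proposition~\ref{pr:id} does not depend on it, so a proof under weaker conditions could keep the identity and change only the construction of submodels. We have also not revisited the large-sample analysis of the fitted estimators in Theorems~4 and~5 of \citet{zsl2026}.

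\section*{Supplementary material}

\subsection*{S1\quad Proofs of Theorems~\ref{th:h} and~\ref{th:q}}

We follow \citet{vvr2014}, \citet{miao2018} and \citet{cui2024}. Let $\mu(D)=E_a(Y\mid D)$. By Assumptions~\ref{as:cons}--\ref{as:ign},
\[
E\{Y(a,m)\mid X\}=E_a\{Y(a,m)\mid X\}=E_a\{\mu(U,L,m,X)\mid X\},
\]
and $G(a')$ has density $f(m\mid a',X)$ given $X$. Integrating over $m$ and $X$ gives $\psi^{a,a'}=E(\omega_aJ\mu)$.

\begin{proof}[Proof of Theorem~\ref{th:h}]
By Assumption~\ref{as:prox}, $E_a(Y-h\mid D,Z)=E_a(Y-h\mid D)$. This function has mean zero given $(A=a,V)$ by \eqref{eq:h}, so it vanishes by Assumption~\ref{as:comp}(i). Since $W\indep M\mid A,U,L,X$, positivity gives $\mu(U,L,m,X)=E_a\{h(W,L,m,X)\mid U,L,X\}$ for almost every $m$. Hence $E(\omega_aJ\mu)=E(\omega_aJh)$, and \eqref{eq:ipw} gives the other two forms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:q}]
Let $\kappa=1/f(M\mid U,a,L,X)$. Assumption~\ref{as:prox}(ii) and Bayes' rule give
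\[
E_a(\kappa\mid B)=\int\frac{f(u\mid W,a,L,X)}{f(M\mid W,a,L,X)}\zd u=\frac{1}{f(M\mid W,a,L,X)},
\]
so \eqref{eq:q} says that $E_a(q-\kappa\mid B)=0$. By the same assumption, $E_a(q-\kappa\mid D,W)=E_a(q-\kappa\mid D)$, and this function vanishes by Assumption~\ref{as:comp}(ii). Assumption~\ref{as:prox}(i) now yields $E_a(qY\mid D)=\kappa\mu$. Thus $E(rY)=E(\omega_aJ\mu)$ by \eqref{eq:med} with $T=U$.
\end{proof}

\subsection*{S2\quad Proofs of Propositions~\ref{pr:id} and~\ref{pr:tilt} and of Theorem~\ref{th:eif}}

\begin{proof}[Proof of Proposition~\ref{pr:id}]
Under $P_t$, the first term of \eqref{eq:Nt} has mean zero given $(A,V)$, by the bridge equation for $P_t$. The second and third terms have mean zero given $(A,X)$, by the definitions of $K_t$ and $J_t$. The fourth has mean $\psi(P_t)$.

Under $P$, equations \eqref{eq:h} and \eqref{eq:riesz} give $E(rY)=E(rh)=\psi(P)$. By \eqref{eq:riesz} and \eqref{eq:ipw}, the means of the four terms add up to
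\begin{align*}
E(N_t)={}&\{\psi(P)-E(KJh_t)\}+\{E(KJh_t)-E(K_tJh_t)\}\\
&+\{E(K_tJh_t)-E(K_tJ_th_t)\}+E(K_tJ_th_t)=\psi(P).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:tilt}]
For $|t|c<1/2$, the laws $P_t$ and $P$ have the same $\calL_2$ spaces. By Bayes' rule, $g\in\calL_2(B)$ solves \eqref{eq:h} under $P_t$ exactly when $E_a\{(1+ts_t)(Y-g)\mid V\}=0$, that is, when
\[
(S+tR_t)g=Sh+tE_a(s_tY\mid V),\qquad\text{where } R_tg=E_a(s_tg\mid V).
\]
The operator $R_t$ has norm at most $c$. The bounded operator $S$ is surjective, and it is injective because $h$ is unique, so it has a bounded inverse. By the Neumann series, $S+tR_t$ is invertible for small $|t|$, and its inverse tends to $S^{-1}$ in operator norm. The right-hand side tends to $Sh$. Hence there is a unique solution $h_t$, and $\|h_t-h\|\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:eif}]
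Take a bounded tilt. We first show that $E|N_t-N|\to0$. Each conditional density under $P_t$ is the one under $P$ times a factor between $(1-|t|c)/(1+|t|c)$ and its reciprocal. Therefore, once the brackets in \eqref{eq:Nt} are expanded, each summand other than $rY$ is the matching summand of \eqref{eq:N} with $h$ replaced by $\rho_th_t$. Here $\rho_t=\rho_t(B)$ is a product of at most two such factors, so it tends to $1$ uniformly. By \eqref{eq:ipw} and \eqref{eq:riesz}, the $\calL_1(P)$ distance between matching summands is at most
\[
E\bigl(|r|\,|\rho_th_t-h|\bigr)\le\{E(r^2)\}^{1/2}\,\|\rho_th_t-h\|,
\]
which tends to zero by Proposition~\ref{pr:tilt}. The same bound with $h$ omitted shows that the integrals converge absolutely under $P$, and hence under $P_t$.

Now \eqref{eq:secant} gives
\[
\frac{\psi(P_t)-\psi(P)}{t}=E(s_tN_t)\longrightarrow E(sN)=E[s\{N-\psi(P)\}].
\]
By Proposition~\ref{pr:tilt}, every bounded mean-zero function is the score of a submodel of $\Msp$. These functions are dense among all square-integrable mean-zero functions, which therefore form the tangent space. This space contains $N-\psi(P)$, since $E(N)=\psi(P)$ by Proposition~\ref{pr:id} with $P_t=P$.

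It remains to check that paths in class (b) have the same derivative. We use the classical square-root factorization \citep{bkrw1993}. Along any sequence $t\to0$, take densities $p_t$ and $p$ with respect to a common measure $\nu$. By \eqref{eq:secant},
\[
\frac{\psi(P_t)-\psi(P)}{t}=\int N_t(\sqrt{p_t}+\sqrt p)\cdot\frac{\sqrt{p_t}-\sqrt p}{t}\zd\nu .
\]
In $\calL_2(\nu)$, the first factor is bounded and the second tends to $s\sqrt p/2$. The integral is thus $E(sF_t)+o(1)$, where $F_t=N_t(1+\sqrt{p_t/p})/2$. The variables $F_t$ are bounded in $\calL_2(P)$ and tend to $N$ in probability, so $E(sF_t)\to E(sN)$. Hence $N-\psi(P)$ is a gradient in the tangent space, and it is the EIF.
\end{proof}

\subsection*{S3\quad Proofs of Remark~\ref{rem:r} and Corollary~\ref{co:mr}}

\begin{proof}[Proof of Remark~\ref{rem:r}]
For $g\in\calL_2(B)$, replacing $Y$ by $g(B)$ gives a law in $\Msp$ with parameter $E(KJg)$. If $\psi$ is finite on $\Msp$, then $g\mapsto E(KJg)$ is a positive linear functional on all of $\calL_2(B)$, and so is bounded. Since $S^{-1}$ is bounded, the Riesz representation theorem gives $d\in\calL_2(V)$ with
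\[
E(KJg)=E\{\mathbb{I}(A=a)\,d\,Sg\}=E\{\mathbb{I}(A=a)\,d\,g\}\qquad\text{for all } g\in\calL_2(B).
\]
Comparison with \eqref{eq:med} for $T=W$ shows that $d\,f(a\mid X)/f(M\mid a',X)$ solves \eqref{eq:q}. By uniqueness of $q$, we have $r=\mathbb{I}(A=a)\,d$, which is square-integrable.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:mr}]
Mark working quantities by a star, and let $c_b=f(b\mid X)/f^*(b\mid X)$. By \eqref{eq:ipw},
\[
E(N^*)=E\{r^*(Y-h^*)\}+E\{c_a(K-K^*)J^*h^*\}+E\{c_{a'}K^*(J-J^*)h^*\}+E(K^*J^*h^*).
\]
Under $\mathcal{M}_1$, $\mathcal{M}_2$ or $\mathcal{M}_3$, the first term vanishes by \eqref{eq:h}. Under any of the four models, at least two of the conditions $K^*=K$, $J^*=J$ and $c_a=c_{a'}=1$ hold, and then the last three terms sum to $E(KJh^*)$. This settles the first three cases. Under $\mathcal{M}_4$ we have $r^*=r$, so the first term equals $\psi(P)-E(KJh^*)$ by \eqref{eq:h} and \eqref{eq:riesz}.
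\end{proof}

\end{document}
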